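\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The loss of source-channel separation for two-way interactive communication at a prescribed block-length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two users who exchange dependent sources with fidelity criteria, by a long interactive code over two independent discrete memoryless channels of positive capacity. The separation theorem replaces this code by one for noiseless links of the same capacities, acting on many source blocks at once. We ask what is lost if only $B$ blocks may be coded together. Let $\Gamma_B$ be the least factor by which both links must be enlarged, in the worst case over finite sources of any alphabet size and bounded distortion measures. The noiseless code may use variable-length messages and common randomness. We prove three results. First, $\Gamma_1=1$ if and only if each channel satisfies an explicit single-letter condition, which holds for erasure channels and fails for noisy binary symmetric channels. Second, the supremum of $\Gamma_1$ over channels of capacity at least $c$ is of order $\log(1/c)/\log\log(1/c)$ as $c\to0$. Third, $\Gamma_B=1+\Theta(\log B/B)$ if one of the channels has only positive transition probabilities.
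\end{abstract}

\section{Introduction}

We consider the setting of Agarwal \cite{Agarwal}. User 1 and User 2 hold dependent i.i.d.\ sources and converse over independent memoryless channels $\mathcal C_1$ and $\mathcal C_2$, one in each direction. Each then reproduces the source of the other. It is shown in \cite{Agarwal} that the users do as well with a two-way source code on noiseless links of the same capacities. The proof regards a whole block of the given code as one source letter, and codes a large number $B$ of such letters together.

Our question is whether this enlargement of the block-length is needed when the given code already uses the channels very many times. For one-way communication it is not: $B=1$ suffices, whatever the source. We show that for two-way communication it is needed, and determine the order of the loss. The loss occurs even though the noiseless links are granted at full Shannon capacity, with no channel coding to pay for. In this sense a noisy channel can be more useful than a noiseless one of equal capacity. Section \ref{Formulation} formulates the problem and states the results, and Section \ref{Simulation} proves the upper bounds. Section \ref{Tree} constructs a source for which every good noiseless code must behave like a search in a tree. Section \ref{Loss} deduces the lower bounds.

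Some of the literature on two-way communication is as follows. Two-way lossy source coding is due to Kaspi \cite{Kaspi}. Kol and Raz \cite{KolRaz} show that interaction makes it more costly to simulate a noiseless link by a noisy channel; we deal with the opposite direction. The closest work is that of Braverman and Mao \cite{BM}, who simulate any conversation over binary symmetric channels by noiseless bits, within an absolute constant factor of capacity. With each direction accounted for separately, as in \cite{Agarwal}, our results show that the factor cannot be $1$ for these channels, and that no absolute constant serves for all channels. General protocols can be compressed to their external information with an overhead depending on their length \cite{BBCR}, and information and communication can be far apart \cite{GKR}. Here the channels are fixed, and the loss does not grow with the length.

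As regards separation, the theorem for two independent channels was first proved, to our knowledge, by Maor and Merhav \cite{MM}. See \cite{Tian} for networks and \cite{WAL} for general two-way channels. All of these let the block-length grow freely. Simulation of a channel in a single round is treated in \cite{HJMR,LiElGamal}. The quantity in Theorem \ref{T1} is the mutual information plus the excess functional information of Li and El Gamal \cite{LiElGamal}, maximized over inputs. A redundancy of order $\log B/B$ for one round of $B$ parallel uses is known \cite{SW,FSW}. These one-round lower bounds do not simply add up over a conversation, because a noiseless code may look ahead, backtrack or interleave the blocks, and need only meet the fidelity criteria. The work of this paper is to deal with all such codes.

\section{The mathematical formulation of the problem of separation with a prescribed number of blocks}\label{Formulation}

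Logarithms are natural. The channel $\mathcal C_i$ has finite alphabets $\mathbb I_i,\mathbb O_i$, transition law $W_i$ and capacity $C_i>0$. The source $(X_1,X_2)$ is i.i.d.\ on finite alphabets. The distortion measures $d_1(x_1,\hat x_1)$ and $d_2(x_2,\hat x_2)$ take values in $[0,1]$ and are averaged over the block.

A \emph{joint code} of block-length $n$ is a code as in \cite{Agarwal}. It uses $\mathcal C_i$ a total of $N_i$ times, on a schedule fixed in advance. Each channel input and each reproduction is a function of the user's source block and of what that user has received. Its expected distortions are $D_1,D_2$. A slot in which both channels are used can be split in two, so we take the code to be staggered, with one channel use per slot.

A \emph{noiseless code} has common randomness $\Omega$, independent of the sources, and a bounded number of finite-valued messages $\Pi=(\Pi_1,\Pi_2,\ldots)$. The pair $(\Omega,\Pi^{t-1})$ determines whether there is a $t$-th message and who sends it. Messages and reproductions are functions of the user's source block, $\Omega$ and the earlier messages. The cost to User $i$ is
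\[
T_i=\sum_t E\left[1\{\text{User $i$ sends }\Pi_t\}\,\ln\frac1{\Pr(\Pi_t|\Pi^{t-1},\Omega)}\right].
\]
In words, each message is charged its conditional entropy. The cost can only increase if $\Pr(\cdot|\Pi^{t-1},\Omega)$ is replaced by another coding distribution known to both users. Private randomness can be moved into $\Omega$ without increasing the cost. Lower bounds on $T_i$ therefore apply to the expected length, in nats, of any prefix-free implementation, and in particular to the source codes in the separation architecture of \cite{Agarwal}. By the chain rule, the entropy of $\Pi$ given $\Omega$ and one user's source is at most the cost to the other user.

A pair $(\lambda_1,\lambda_2)$ is \emph{sufficient for $B$ blocks} if for every $\epsilon>0$ there is an $N_0$ with the following property. For every source, every $d_1,d_2$, and every joint code of any block-length $n$ with $N_1,N_2\ge N_0$, some noiseless code of block-length $nB$ has distortions at most $D_i+\epsilon$ and costs
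\[
T_i\le(\lambda_i+\epsilon)BN_iC_i,\qquad i=1,2.
\]
Let $\Gamma_B$ be the least $\lambda$ for which $(\lambda,\lambda)$ is sufficient. Since the alphabets are unrestricted, the case $B=1$ is also the question of separation for arbitrary, non-i.i.d.\ sources.

A \emph{representation} of a channel $W$ is a law $\mu$ on maps $\phi$ from inputs to outputs such that $\mu\{\phi:\phi(u)=v\}=W(v|u)$. Define
\[
G(W)=\max_P\ \min_\mu\ \sum_\phi\mu(\phi)H(\phi(U)),\qquad U\sim P,
\]
and write $G_i=G(W_i)$.

\begin{theorem}\label{T1}
The pair $(G_1/C_1,G_2/C_2)$ is sufficient for one block. Conversely, there is a constant $S$, depending only on $W_1$, such that every pair sufficient for one block satisfies $\lambda_2\ge1$ and
\begin{equation}\label{trade}
\lambda_1C_1\ge G_1-3S(\lambda_2-1).
\end{equation}
The same holds with the users exchanged. Hence $\Gamma_1=1$ if and only if $G_1=C_1$ and $G_2=C_2$.
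\end{theorem}

The condition should be interpreted as follows. If $\Phi\sim\mu$ is independent of $U$ and $V=\Phi(U)$, then $H(V|\Phi)=I(U;V)+I(U;\Phi|V)$. So $G\ge C$. Given $V=v$ and $\Phi=\phi$, the law of $U$ is $P$ conditioned on $\phi^{-1}(v)$. For $P$ of full support, the last term therefore vanishes exactly when, for each $v$, the nonempty sets $\phi^{-1}(v)$ that occur all coincide. Such a channel draws a partition of the inputs at random and reports the cell containing the input. Deterministic and erasure channels are examples. All such channels have $G=C$, and among channels with a capacity-achieving input of full support, no others do.

For the binary symmetric channel with crossover probability $0<p<1/2$, every representation gives the identity map a weight of at least $1-2p$, and the remaining weight can be put on constant maps. So $G=(1-2p)\ln2>C$.

\begin{theorem}\label{T2}
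As $c\to0$, the supremum of $\Gamma_1$ over all pairs of channels with $C_1,C_2\ge c$ is
\[
\Theta\left(\frac{\ln(1/c)}{\ln\ln(1/c)}\right).
\]
For the lower bound, let $m\ge9$ be a square, and let $\mathcal C_1$ be the $m$-ary symmetric channel whose output equals its input with probability $(\ln m)/m$. Then, for any $\mathcal C_2$,
\begin{equation}\label{mary}
\Gamma_1\ge\frac{\ln m}{5+10\ln\ln m}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
For every pair of channels, $1\le\Gamma_B\le1+O(\ln B/B)$ as $B\to\infty$. If all transition probabilities of one channel are positive, then $\Gamma_B>1$ for every $B$, and $\Gamma_B=1+\Theta(\ln B/B)$. The constants depend on the channels.
\end{theorem}

\section{Noiseless simulation of a staggered code}\label{Simulation}

In each construction, both users learn a sequence of channel outputs which has the correct law given the sources. They then apply the decoders of the joint code.

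We use the Poisson functional representation \cite[proof of Theorem 1]{LiElGamal}. For any law $Q$, there is common randomness containing a sequence $Y_1,Y_2,\ldots$ such that a user who knows a law $P\ll Q$ can select an index $J$ with $Y_J\sim P$ and $E\ln J\le D(P\|Q)+2$. Code $J$ with the distribution proportional to $j^{-1-1/a}$, whose normalizing constant is at most $1+a$. Taking $a=1$ or $a=\bar D+2$, the expected cost of sending $Y_J$ is at most
\begin{equation}\label{oneshot}
2D(P\|Q)+5,\qquad\text{or}\qquad \bar D+\ln(\bar D+3)+3,
\end{equation}
where $\bar D$ is a bound on $D(P\|Q)$ known to both users. Recall also that the capacity-achieving output law $Q_i$ satisfies $D(W_i(\cdot|u)\|Q_i)\le C_i$ for every $u$.

Applied to whole rounds, (\ref{oneshot}) shows that a code with $o(\min(N_1,N_2))$ rounds suffers no first-order loss, even for $B=1$. The difficulty comes from short rounds.

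\emph{Upper bound in Theorem \ref{T1}.} The sum defining $G$ is concave in $P$ and linear in $\mu$. By the minimax theorem, a single $\mu$ makes it at most $G$ for all $P$. For each channel use, draw a new $\Phi\sim\mu$ from $\Omega$ and send $\Phi(U)$, where $U$ is the channel input. As $\Phi$ is independent of $U$, the cost is at most $H(\Phi(U)|\Phi)\le G$.

\emph{Upper bound in Theorem \ref{T3}.} Run the joint code on the $B$ blocks in step, and simulate the $B$ channel uses in each slot together. By (\ref{oneshot}), a slot of $\mathcal C_i$ costs at most $BC_i+\ln(BC_i+3)+3$.

For Theorem \ref{T2} we use rejection sampling on long parts of the conversation, as in \cite{BBCR,BM}. The \emph{budget} of a user in a stretch of the schedule is that user's number of channel uses times the capacity of the channel.

\begin{lemma}\label{stretch}
Let $b\ge2$, $K=e^b$, $c\le1$ and $C_1,C_2\ge c$. Suppose that in some stretch one user, called slow, has budget less than $b$, and the other, called fast, has budget $\beta$. Allowing an unbounded number of messages, the stretch can be simulated exactly, at cost $O(b+\ln(1/c))$ to the slow user and $O(K^2(\beta+1))$ to the fast user. The constants are absolute.
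\end{lemma}

\begin{proof}
Fix the sources. Let $W,Q,C$ refer to the slow user's channel, which is used $r$ times. Then $rC<b$ and $r<b/c$. If $r=0$, apply (\ref{oneshot}); so let $r\ge1$.

The function $x\ln x-x+1$ is nonnegative, and is at least $\frac12x\ln x$ for $x\ge e^2$. So if a law $P'$ has density $h$ with respect to $P''$, then
\begin{equation}\label{tail}
b\,P'(h>K)\le E_{P'}[1\{h>K\}\ln h]\le2D(P'\|P'').
\end{equation}
Call an output $y$ a \emph{jump} for the input $u$ if $W(y|u)>KQ(y)$. By (\ref{tail}), the probability $p_u$ of a jump is at most $2C/b\le2/r$.

The simulation proceeds in phases. Let $(u_t,y_t)$ be the input and output of the $t$-th slow use in the current phase, and let $h_t=\prod_{j\le t}W(y_j|u_j)/Q(y_j)$. The phase ends just after the first slow use at which a jump occurs or $h_t>K$. If there is none, it ends with the stretch.

A phase is generated by repeated trials. In a trial, all remaining slow outputs are drawn i.i.d.\ from $Q$, using $\Omega$. They determine the fast user's inputs. The fast user sends all the corresponding outputs by (\ref{oneshot}), at cost at most $2\beta+5$. Call the result the draft. The true probability of an initial segment containing $t$ slow uses is $h_t$ times its probability as a draft.

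Let $\tau$ be the number of slow uses in the phase as it appears in the draft. The slow user makes one of the following mutually exclusive announcements.
\begin{itemize}
\item For each $1\le t\le\tau$, with probability $h_{t-1}p_{u_t}/(2K^2)$: keep the draft until just before slow use $t$, where a jump occurs.
\item If the draft phase does not end in a jump, with probability $h_\tau/(2K^2)$: keep the draft phase, whose end point is given.
\item With the remaining probability: reject the draft.
\end{itemize}
This is legitimate, because $h_{t-1}\le K$ for $t\le\tau$, and $h_\tau\le K^2$ in the second case. The listed probabilities thus add up to at most $(2K+K^2)/(2K^2)\le1$.

Each possible phase, with the value of its jump letter left out, is accepted with exactly $1/(2K^2)$ times its true probability. So the accepted phase has the true law, and the number of trials is geometric with mean $2K^2$. The accept and reject flags cost at most $\ln(2K^2)+1$ per phase. The announcement costs at most $\ln(2r+1)$.

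After announcing a jump, the slow user sends the jump letter by (\ref{oneshot}). Let $D_u$ be the divergence from $Q$ of $W(\cdot|u)$ conditioned on a jump. By (\ref{tail}),
\[
p_uD_u\le2C+p_u\ln(1/p_u)\le2C+p_u\ln r+1/r.
\]
The expected cost per phase is thus at most $r\max_up_u(2D_u+5)=O(b+\ln r)$.

It remains to count the phases. Let $\bar\tau$ be the true expected number of slow uses in a phase, given the past. A jump has probability at most $2C\bar\tau/b$. The divergence between the true and draft laws of the phase is at most $C\bar\tau$, by the chain rule. By (\ref{tail}), the phase ends with $h_t>K$ with probability at most $2C\bar\tau/b$. Summing over phases, the expected number that end for either reason is at most $4Cr/b<4$. So there are fewer than five phases on average.
\end{proof}

\emph{Upper bound in Theorem \ref{T2}.} Cut the schedule into epochs, ending an epoch as soon as both users have budget at least $b$ in it. Lemma \ref{stretch} applies to each epoch without its last slot, and (\ref{oneshot}) applies to that slot. Each user pays $O(e^{2b}+b^{-1}\ln(1/c))$ times that user's budget in the epoch. The lemma also applies to a final incomplete epoch, with an additional cost that does not depend on $N_1,N_2$. For small $c$, take $b=\frac14\ln\ln(1/c)$. Finally, stopping after a sufficiently large number of messages changes the distortions by at most $\epsilon$.

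\section{Tree source}\label{Tree}

The source below is a form of pointer chasing \cite{NW}. Its analysis turns a communication protocol into a sequence of queries, in the spirit of \cite{RM}. We need this conversion to lose no constant factor in either direction.

Fix $B$ and a pair $(\lambda_1,\lambda_2)$ sufficient for $B$ blocks. Fix an input law $P$ for $\mathcal C_1$, with support $\mathbb I$, and a function $\sigma:\mathbb I\times\mathbb O_1\to[-S,S]$, $S>0$. Put
\[
s=\sum_{u,v}P(u)W_1(v|u)\sigma(u,v).
\]
Constants in $O(\cdot)$ may depend on these data and on the channels. We let $\gamma\to0$, with $N\ge\gamma^{-2}$ sufficiently large in terms of $\gamma$, and write $\nu=BN$. The symbol $o(\nu)$ refers to this limit.

Consider $B$ copies of the tree whose nodes are the strings over $\mathbb O_1$ of length at most $N$. The edge from $w$ to $wv$ is said to carry the letter $v$.

\begin{lemma}\label{search}
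There are a random variable $Z$, a random sequence of distinct \emph{visited} nodes $w_1,\ldots,w_R$ in which every node other than a root comes after its parent, symbols $U_j\in\mathbb I$, and discrete variables $M=(M_1,M_2,\ldots)$, with the following properties.
\begin{enumerate}
\item[(a)] $H(M|Z)\le\lambda_1C_1\nu+o(\nu)$ and $ER\le\lambda_2\nu+o(\nu)$.
\item[(b)] $(Z,M^{j-1})$ determines whether $R\ge j$ and, if so, $w_j$.
\item[(c)] $\sum_jE\,D(P_{U_j|Z,U^{j-1},M^{j-1}}\|P)=o(\nu)$.
\item[(d)] $(Z,M)$ determines a set $\mathcal E$ of edges. With probability $1-O(\gamma)$ it consists of one root-to-leaf path of visited nodes in each tree; otherwise it is empty. Write $j\in\mathcal E$ if $\mathcal E$ has an edge from $w_j$ to a child, and let $V_j$ be its letter. Then
\[
E\sum_{j\in\mathcal E}\sigma(U_j,V_j)\ge s\nu-o(\nu).
\]
\end{enumerate}
\end{lemma}

In words, User 2 pays for visiting nodes. At each visit, User 1 sees a nearly fresh symbol $U_j$ and says $M_j$, which steers the search. Since $R\ge|\mathcal E|$, the lemma gives
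\begin{equation}\label{waste}
0\le E(R-|\mathcal E|)\le(\lambda_2-1)\nu+o(\nu).
\end{equation}
In particular $\lambda_2\ge1$, and so $\Gamma_B\ge1$.

\begin{proof}
\emph{Step 1: The source.} Let $L=\lfloor e^{k(1-\gamma)C_2}\rfloor$, where $k$ is large in terms of $\gamma$ and does not depend on $N$. One source letter is built on one tree. Each node $w$ has a uniform label $g(w)\in\{1,\ldots,L\}$. An \emph{address} of depth $t$ is a tuple
\[
\alpha=(v_1,\ldots,v_t;\,a_0,\ldots,a_t),\qquad v_j\in\mathbb O_1,\quad a_j\in\{1,\ldots,L\}.
\]
It is \emph{valid} if $a_j=g(v_1\cdots v_j)$ for all $j$, so each node has exactly one valid address. Write $\alpha^j$ for the prefix of depth $j$.

Every address carries a symbol $f(\alpha)\sim P$. Every address of depth $N$ also carries a uniform short tag $\theta(\alpha)$ of $\lceil\gamma N\rceil$ bits and a uniform long tag $\kappa(\alpha)$ of $N^2$ bits. All these variables are independent. Let
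\[
X_1=(f,\theta,\kappa),\qquad X_2=(g,\text{ the long tags of the valid addresses}).
\]
A reproduction of $X_1$ is an address $\alpha$ of depth $N$ with guesses of its two tags. Its score is $\Sigma=\sum_{t=1}^N\sigma(f(\alpha^{t-1}),v_t)$. Set $d_1=1$ if either guess is wrong, and otherwise
\[
d_1=\gamma\,\frac{NS-\Sigma}{2NS}\in[0,\gamma].
\]
This depends only on $X_1$ and its reproduction. Set $d_2=0$.

\emph{Step 2: A joint code of block-length one.} In step $t=0,\ldots,N$, User 2 has received $v_1,\ldots,v_t$ and knows the valid address $\alpha^t$ of that node. User 2 sends a codeword of length $k$ assigned to $\alpha^t$. User 1 forms an estimate $\hat\alpha^t$ of depth $t$. If $t<N$, User 1 sends $f(\hat\alpha^t)$ uncoded, and the output is $v_{t+1}$. At the end, User 1 sends $\theta(\hat\alpha^N)$ by a block code of length $O(\gamma N)$ and maximal error probability at most $\gamma^2$. User 2 outputs $\alpha^N$, its long tag and the decoded short tag.

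The codewords form a standard random tree code, drawn i.i.d.\ from a capacity-achieving input law of $\mathcal C_2$. For a candidate address, let $\imath_j$ be the information density between the codeword of its prefix of depth $j$ and the output of $\mathcal C_2$ in step $j$. User 1 looks for a unique candidate with
\[
\imath_i+\cdots+\imath_t\ge(t-i+1)k(1-\gamma/2)C_2\qquad\text{for all }0\le i\le t.
\]
The codewords of depth $j$ are independent of $\alpha^j$ and of all that precedes step $j$. So the letter pairs along the true address are i.i.d. By the Chernoff bound, it fails the test with probability at most $\sum_{j\ge1}e^{-jkE_0}$, for some $E_0>0$ depending on $\gamma$.

Now extend $\alpha^{i-1}$ by a fixed continuation to depth $t$. There are at most $(|\mathbb O_1|L)^{t-i+1}$ continuations. On the event that the continuation differs from the truth at depth $i$, each of its codewords is conditionally independent of the output in the same step. The product of the $e^{\imath_j}$ then has mean at most $1$. By Markov's inequality, a false address passes with probability at most $\sum_{j\ge1}(|\mathbb O_1|e^{-k\gamma C_2/2})^j$. Hence $\Pr(\hat\alpha^t\ne\alpha^t)\le\gamma^2$ for large $k$, uniformly in $t$ and $N$.

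The symbols of depth $t$ are independent of $(\alpha^t,\hat\alpha^t)$, so $E\Sigma\ge N(s-O(\gamma^2))$. Some fixed choice of codewords therefore gives
\[
D_1\le\gamma\frac{S-s}{2S}+O(\gamma^2),\qquad N_1=N(1+O(\gamma)),\qquad N_2=k(N+1).
\]
Apply sufficiency with $\epsilon=\gamma^2$. We obtain a noiseless code for $B$ letters with
\begin{equation}\label{costs}
T_1\le\nu(\lambda_1C_1+O(\gamma)),\qquad T_2\le\nu k(\lambda_2C_2+O(\gamma)).
\end{equation}
By its distortion bound, all its guesses are right with probability $1-O(\gamma)$. Since $d_1\ge\gamma(NS-\Sigma)/(2NS)$ in all cases, its expected total score is at least $\nu(s-O(\gamma))$. From now on, $X_2,f,\theta,\kappa,g$ refer to all $B$ trees.

\emph{Step 3: The output addresses are valid.} We use the following form of Fano's inequality. If a law on strings of $t$ bits has divergence $D$ from the uniform law, then each string has probability at most $(D+1)/(t\ln2)$.

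Given $(X_2,\Omega)$, the long tags of the invalid addresses are independent and uniform. Their conditional mutual information with $\Pi$ is at most $H(\Pi|X_2,\Omega)\le T_1$. So a given output address is invalid and has its long tag guessed correctly with probability at most $(T_1+1)/(N^2\ln2)$. All output addresses are therefore valid with probability $1-O(\gamma)$.

Now include $\kappa$ in $\Omega$. This does not increase the costs. The users' remaining data, $(f,\theta)$ and $g$, are independent of each other and of $\Omega$.

\emph{Step 4: The visits.} For the analysis we build a public \emph{history}. It starts with $\Omega$, and records the messages of User 1 together with two other kinds of entries.

First, each message of User 2 is replaced by a sequence of binary \emph{answers}. Divide $[0,1)$ into cells whose lengths are the probabilities of the possible messages, given the history. Using independent private randomness $\xi$, User 2 picks a uniform point in the cell of the actual message. Given the history, this point is uniform on $[0,1)$. Split the current interval at a cell boundary in its closed middle third if there is one, and at its midpoint otherwise. User 2 answers which part holds the point. Repeat until the interval lies within one cell. This takes finitely many steps, since repeated halving brings any remaining boundaries to the point where one lies in a middle third. Each answer has conditional probability at least $1/3$.

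Second, let $\pi(\alpha)$ be the probability that $\alpha$ is valid, given the history, and put $\eta=\gamma^2$. After each answer, all unopened addresses with $\pi(\alpha)\ge\eta$ are \emph{opened}, one at a time, in order of depth. Opening $\alpha$ appends its contents to the history, namely $f(\alpha)$ and, at depth $N$, $\theta(\alpha)$. The code makes no use of these entries.

Every entry is a function of the earlier history and of just one of $(f,\theta)$ and $(g,\xi)$. So these two remain independent given the history. Consequently, $\pi$ does not depend on the opened contents. It changes only at answers, and then grows by a factor of at most $3$. Initially $\pi\le1/L<\eta$. Hence $\pi(\alpha)<3\eta$ when $\alpha$ is opened, and $\pi(\alpha)<\eta$ at the end if it is never opened.

A node is \emph{visited} when its valid address is opened. Parents are visited first, since $\pi$ does not increase with depth. Let $U_j$ be the symbol opened at the $j$-th visit. Let $M_j$ be the list of messages of User 1 after visit $j$ and before the next visit, and let $M_0$ be the list before the first visit. For $j>R$, let $M_j$ be empty and $U_j$ a new independent sample from $P$. Put $Z=(\Omega,g,\xi,M_0)$.

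Given $Z$ and the messages of User 1 so far, the history, apart from the opened contents, can be computed until User 1 next speaks. This proves (b). It also gives $H(M|Z)\le H(\Pi|\Omega,g)\le T_1$.

\emph{Step 5: The number of visits.} The history is a function of $(f,\theta,\Omega,\xi,\Pi)$, and the labels are independent. So
\[
\sum_wI(g(w);\text{history})\le I(g;\text{history})\le H(\Pi|f,\theta,\Omega)\le T_2.
\]
Fix $w$, and let $x_a$ be the martingale $\Pr(g(w)=a\,|\,\text{history so far})$. The function $\psi(x)=x\ln(Lx)-x+1/L$ is convex and nonnegative, and $\psi(x)\ge x(\ln(\eta L)-1)$ for $x\ge\eta$. At the final time, $\sum_aE\psi(x_a)=I(g(w);\text{history})$. Stopping each $x_a$ when it first reaches $\eta$ gives
\[
I(g(w);\text{history})\ge(\ln(\eta L)-1)\sum_a\Pr(g(w)=a,\ x_a\text{ reaches }\eta)\ge(\ln(\eta L)-1)\Pr(w\text{ is visited}).
\]
For large $k$ we have $\ln(\eta L)-1\ge k(1-2\gamma)C_2$. With (\ref{costs}), this completes (a).

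\emph{Step 6: The symbols are nearly fresh.} Let $\delta(\alpha)$ be the divergence from the prior of the conditional law of the contents of $\alpha$. The conditioning is on the history just before $\alpha$ is opened, or on the final history if it is never opened. Let $\Delta$ be the running divergence from the prior of the joint conditional law of all unopened contents.

Initially $\Delta=0$, and answers do not change it. A message of User 1 raises its mean by a conditional mutual information, which is at most the cost of that message. Opening $\alpha$ lowers its conditional mean by $\delta(\alpha)$, by the chain rule. At the end, $\Delta$ is at least the sum of $\delta(\alpha)$ over unopened addresses, because the prior is a product. Thus $E\sum_\alpha\delta(\alpha)\le T_1$. At the time that $\delta(\alpha)$ is evaluated, $\pi(\alpha)<3\eta$. Hence
\begin{equation}\label{fresh}
E\sum_{\alpha\text{ valid}}\delta(\alpha)\le3\eta T_1=O(\gamma^2\nu).
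\end{equation}
Conditioning also on $(g,\xi)$ does not change the law of the contents. On $\{R\ge j\}$, the variables $(Z,U^{j-1},M^{j-1})$ are functions of $(g,\xi)$ and the history just before visit $j$. So (c) follows from (\ref{fresh}) and the convexity of divergence.

Finally, by (\ref{fresh}) and Fano's inequality, a given output address is valid, unopened and has its short tag guessed correctly with probability at most $(3\eta T_1+1)/(\gamma N\ln2)=O(\gamma)$. So all $B$ output addresses are valid and opened with probability $1-O(\gamma)$. On this event let $\mathcal E$ consist of their paths, and otherwise let it be empty. The exceptional event changes the expected score by $O(\gamma\nu)$. This proves (d).
\end{proof}

\section{The loss of source-channel separation}\label{Loss}

\subsection{The lower bound in Theorem \ref{T1}}

Take $B=1$ and a law $P$ attaining $G_1$. The minimum over $\mu$ is a linear program, in which inputs outside the support of $P$ play no role. Its dual gives a function $\sigma$ with $s=G_1$ and
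\[
E\sigma(U,\phi(U))\le H(\phi(U))\qquad\text{for every map }\phi,\text{ where }U\sim P.
\]
Every channel is a mixture of maps, and entropy is concave. So $E\sigma(U,V)\le H(V)$ for every pair with $U\sim P$. By compactness, for each $\epsilon>0$ there is a $K_\epsilon$ such that every pair on $\mathbb I\times\mathbb O_1$ satisfies
\begin{equation}\label{dual}
E\sigma(U,V)\le H(V)+\epsilon+K_\epsilon D(P_U\|P).
\end{equation}

Apply Lemma \ref{search}. Let $V_j'$ be the last letter of $w_{j+1}$ if that node exists and is a child of $w_j$, and a fixed letter otherwise. By (b), it is a function of $(Z,M^j)$. We now argue as for causal source codes \cite{NG}. Using (\ref{dual}) conditionally, and then (c),
\[
H(M|Z)\ge\sum_jH(V'_j|Z,U^{j-1},M^{j-1})\ge E\sum_{j\le R}\sigma(U_j,V_j')-\epsilon ER-o(\nu).
\]
For $j\in\mathcal E$ we have $V'_j=V_j$ unless $w_{j+1}$ is off the path. This happens for at most $R-|\mathcal E|$ indices, and another $R-|\mathcal E|$ indices $j\le R$ lie outside $\mathcal E$. The last sum therefore differs from the sum in (d) by at most $3S(R-|\mathcal E|)$. Use (a), (d) and (\ref{waste}), divide by $\nu$, and let $\gamma\to0$ and then $\epsilon\to0$. This gives (\ref{trade}). \hfill$\square$

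For example, let $\mathcal C_1$ be binary symmetric. We may take $\sigma=\ln2$ for $u=v$ and $\sigma=-\ln2$ otherwise. Then (\ref{trade}) gives $\Gamma_1\ge(4-2p)/(4-h_2(p))$, where $h_2$ is the binary entropy in bits. At $p=0.2$ this exceeds $1.09$. If $\mathcal C_2$ is noiseless, the least $\lambda_1$ for which $(\lambda_1,1)$ is sufficient for one block is exactly $(1-2p)/(1-h_2(p))$.

\subsection{Windows}

For the other two bounds, fix $\ell$ and divide the indices $j$ into consecutive windows of length $\ell$. Let $\vec U_i$ and $\vec M_i$ collect the variables of window $i$, and put $Z_i=(Z,\vec U^{i-1},\vec M^{i-1})$.

A window is \emph{active} if its first index is at most $R$. This is determined by $Z_i$, and there are at most $R/\ell+1$ active windows. The nodes visited in window $i$ are determined by $(Z_i,\vec M_i)$.

Let $e_i=D(P_{\vec U_i|Z_i}\|P^\ell)$. By (c), the chain rule and convexity, $\sum_iEe_i=o(\nu)$. Call window $i$ \emph{regular} if $P_{\vec U_i|Z_i}\le2P^\ell$ pointwise. By Pinsker's inequality, an irregular window has $e_i$ at least a positive constant depending only on $P$ and $\ell$. So the expected number of irregular windows is $o(\nu)$.

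An edge is \emph{inner} if both its ends are visited in the same window. The nodes of a path are visited in order. Each path of $\mathcal E$ therefore has at most one edge that starts in a given window and is not inner.

\subsection{The lower bound in Theorem \ref{T2}}

Take $B=1$, $\ell=\sqrt m$, $P$ uniform and $\sigma(u,v)=1\{u=v\}$, so that $s=(\ln m)/m$. Call an edge from $w_j$ to a child a \emph{hit} if its letter is $U_j$. We bound the number of hits in $\mathcal E$ using the variational inequality
\begin{equation}\label{DV}
E_{P'}Y\le D(P'\|P'')+\ln E_{P''}e^Y.
\end{equation}

\emph{Inner edges.} Condition on $Z_i$, with window $i$ active and regular. Let $x$ be a value of $\vec M_i$, with conditional probability $p_x$. It determines the inner edges of the window, of which there are at most $\ell$. Let $Y$ count the hits among them. Under $P^\ell$, this is a sum of independent Bernoulli variables, one for each node, with total mean at most $\ell/m=1/\ell$. So $E_{P^\ell}\,\ell^{Y}\le e$.

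The law of $\vec U_i$ given $x$ is at most $(2/p_x)P^\ell$. If $p_x>1/2$, this gives $E[Y|x]\le4/\ell$. Otherwise, (\ref{DV}) gives
\[
E[Y|x]\le\frac{\ln(2/p_x)+1}{\ln\ell}\le\frac{4\ln(1/p_x)}{\ln\ell}.
\]
Since $\sum_iH(\vec M_i|Z_i)\le H(M|Z)$, the expected number of inner hits is at most
\[
\frac{4ER}m+\frac{4H(M|Z)}{\ln\ell}+o(\nu).
\]

\emph{The other edges.} At most one other edge of $\mathcal E$ starts in an active window $i$, and it is determined by $(Z,M)$. Let $e_i'=D(P_{\vec U_i|Z_i,M}\|P^\ell)$. By (\ref{DV}), this edge is a hit with conditional probability at most $(e'_i+\ell/m)/\ln\ell$. Moreover,
\[
\sum_iEe_i'=\sum_iEe_i+\sum_iI(\vec U_i;M|Z_i)\le o(\nu)+\sum_iI(\vec U_i;M|Z,\vec U^{i-1})\le o(\nu)+H(M|Z).
\]
As $\ln\ell>1$, the expected number of these hits is at most $ER/m+H(M|Z)/\ln\ell+o(\nu)$.

Add the two bounds, and use (a) and (d). In the limit,
\[
\frac{\ln m}m\le\frac{5\lambda_2}m+\frac{10\lambda_1C_1}{\ln m}.
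\]
The capacity $C_1$ is the divergence between Bernoulli laws of means $(\ln m)/m$ and $1/m$. It is at most $(\ln m)(\ln\ln m)/m$, which proves (\ref{mary}). By Pinsker's inequality it is at least $m^{-2}$. Taking $\ell=\lfloor c^{-1/4}\rfloor$ and a noiseless binary $\mathcal C_2$ completes the proof. \hfill$\square$

\subsection{The lower bound in Theorem \ref{T3}}

Suppose that $W_1$ is positive. Let $P$ achieve capacity and put $\sigma(u,v)=\ln(W_1(v|u)/Q_1(v))$, so that $s=C_1$. For each $v$, the function $P(u)e^{\sigma(u,v)}$ is a probability law on $\mathbb I$. So $\sigma(\cdot,v)$ is either zero or nonconstant. In the second case, call $v$ \emph{informative}. The tail estimate in the next proof is the familiar one of \cite[Lemma 47]{PPV}.

\begin{lemma}\label{half}
There is a constant $K_0$, depending only on $P$ and $W_1$, with the following property. If $a$ of the letters $v_1,\ldots,v_t$ are informative and $P'\le\Lambda P^t$ is a law on $\mathbb I^t$, then
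\[
E_{P'}\sum_j\sigma(U_j,v_j)\le\ln\Lambda-\tfrac12\ln(1+a)+K_0.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the sum. Under the law $e^YP^t$ its terms are independent. Of these, $a$ have nondegenerate laws from a fixed finite family, and the rest vanish. By the Berry--Esseen theorem, $Y$ falls in any unit interval with probability at most $K_1/\sqrt{1+a}$, for a constant $K_1$. Summing over the unit intervals above $y$ gives $P^t(Y\ge y)\le2K_1e^{-y}/\sqrt{1+a}$. So $P'(Y\ge y)\le e^{y_0-y}$, where $y_0=\ln(2K_1\Lambda/\sqrt{1+a})$. Hence $E_{P'}Y\le y_0+1$.
\end{proof}

Apply Lemma \ref{search}. Let $\mathcal A$ be the set of $j$ such that a child of $w_j$ is visited in the same window as $w_j$. For $j\in\mathcal A$, put $\sigma_j=\sigma(\cdot,v)$, where $v$ is the letter leading to the first such child. For $j\in\mathcal E\setminus\mathcal A$, put $\sigma_j=\sigma(\cdot,V_j)$. For all other $j$, put $\sigma_j=0$. A term of $\sum_j\sigma_j(U_j)$ differs from the corresponding term in (d) only if the first child just mentioned lies off the paths. With $\rho=\lambda_2-1$, (\ref{waste}) therefore gives
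\begin{equation}\label{score}
E\sum_j\sigma_j(U_j)\ge(C_1-2S\rho)\nu-o(\nu).
\end{equation}
Let $a_i$ be the number of $j\in\mathcal A$ in window $i$ with $\sigma_j\ne0$. An active window has at most $a_i+B$ nonzero functions $\sigma_j$, each bounded by $S$. So
\begin{equation}\label{count}
E\sum_ia_i\ge\left(\frac{C_1}S-2\rho-\frac{\lambda_2B}\ell\right)\nu-o(\nu).
\end{equation}

Next, write $H(M|Z)=H(U,M|Z)-H(U|M,Z)$, where the sequences are cut after a fixed number of windows containing all possible visits. By the chain rule,
\begin{equation}\label{chain}
H(M|Z)=\sum_i\left[H(\vec U_i,\vec M_i|Z_i)-H(\vec U_i|Z_i,M)\right].
\end{equation}
Each bracket is nonnegative for each value of $Z_i$. Fix a value for which window $i$ is active and regular, and let the following sums run over that window. Split $\vec U_i$ into the part $U'$ indexed by $\mathcal A$ and the rest $U''$. The split is determined by $\vec M_i$. Since $H(U'|\vec M_i,U'')\ge H(U'|M,U'')$, the bracket is at least
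\[
H(\vec M_i,U'')-H(U''|M)\ \ge\ E\ln\frac{P(U'')}{\Pr(\vec M_i,U'')}+E\sum_{j\notin\mathcal A}\sigma_j(U_j).
\]
Here $P(U'')$ denotes the product probability. The inequality bounds $H(U''|M)$ by the cross-entropy with the product of the laws $Pe^{\sigma_j}$, which $M$ determines.

By regularity, the law of $U'$ given $(\vec M_i,U'')$ is at most $\Lambda=2P(U'')/\Pr(\vec M_i,U'')$ times the product law. The letters attached to $\mathcal A$ are determined by $\vec M_i$. So by Lemma \ref{half}, the bracket is at least
\[
E\sum_j\sigma_j(U_j)+\tfrac12E\ln(1+a_i)-K_0-1.
\]
By concavity, $\ln(1+a_i)\ge(a_i/\ell)\ln(1+\ell)$. Sum over the active windows in (\ref{chain}); the irregular ones change the bound by $o(\nu)$. With (a), (\ref{score}) and (\ref{count}), we get in the limit
\[
\lambda_1C_1\ge C_1-2S\rho+\frac{\ln(1+\ell)}{2\ell}\left(\frac{C_1}S-2\rho-\frac{\lambda_2B}\ell\right)-\frac{\lambda_2(K_0+1)}\ell.
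\]

Take $\lambda_1=\lambda_2=\Gamma_B=1+\rho$. Put $z=C_1/S\le1$ and $\ell=\lceil8B/z\rceil$, and take $K_0\ge0$. Either $\rho>z/8$, or the quantity in large parentheses is at least $z/2$ and
\[
(C_1+2S)\rho\ge\frac{z\ln(1+\ell)-8(K_0+1)}{4\ell}.
\]
In both cases $\rho$ is at least a positive constant times $\ln B/B$, for large $B$. Finally, repeating a noiseless code $t$ times shows that $\Gamma_B\ge\Gamma_{tB}$. So $\Gamma_B>1$ for every $B$. \hfill$\square$

\section{Recapitulation and research directions}

Recapitulation: Noiseless links of equal capacity can replace the two channels, for all long codes and at the same block-length, exactly when $G_1=C_1$ and $G_2=C_2$. The worst loss is of order $\ln(1/c)/\ln\ln(1/c)$ for capacities at least $c$. If one channel has positive transition probabilities, coding $B$ blocks together leaves an excess of order $\ln B/B$. The vanishing of this excess as $B\to\infty$ agrees with \cite{Agarwal,MM}.

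Research directions: The sources in the lower bounds have alphabets that grow with the length of the conversation, and it would be useful to have smaller examples. In these examples the reverse link carries much more information than the forward link, by a factor independent of $N$. So Theorem \ref{T2} does not determine the worst loss in the total cost $T_1+T_2$. The exact value of $\Gamma_1$ for binary symmetric channels is also left open.

\begin{thebibliography}{99}
\bibitem{Agarwal} M. Agarwal, ``Source-channel separation for two-way interactive communication with fidelity criteria,'' arXiv:1804.05969, 2018.
\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, 1985.
\bibitem{KolRaz} G. Kol and R. Raz, ``Interactive channel capacity,'' \emph{Proc. STOC}, 2013.
\bibitem{BM} M. Braverman and J. Mao, ``Simulating noisy channel interaction,'' arXiv:1409.4290, 2014.
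\bibitem{BBCR} B. Barak, M. Braverman, X. Chen and A. Rao, ``How to compress interactive communication,'' \emph{Proc. STOC}, 2010.
\bibitem{GKR} A. Ganor, G. Kol and R. Raz, ``Exponential separation of information and communication,'' \emph{Proc. FOCS}, 2014.
\bibitem{MM} A. Maor and N. Merhav, ``Two-way successively refined joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{Tian} C. Tian, J. Chen, S. N. Diggavi and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{WAL} J.-J. Weng, F. Alajaji and T. Linder, ``Two-way source-channel coding,'' arXiv:2006.14913, 2020.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{LiElGamal} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' arXiv:1701.02827, 2017.
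\bibitem{SW} S. M. Sriramu and A. B. Wagner, ``Optimal redundancy in exact channel synthesis,'' arXiv:2401.16707, 2024.
\bibitem{FSW} G. Flamich, S. M. Sriramu and A. B. Wagner, ``The redundancy of non-singular channel simulation,'' arXiv:2501.14053, 2025.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{RM} R. Raz and P. McKenzie, ``Separation of the monotone NC hierarchy,'' \emph{Combinatorica}, 1999.
\bibitem{NG} D. L. Neuhoff and R. K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, 1982.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\end{thebibliography}

\end{document}
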